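# On Binscatter with Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing theory for binscatter confidence bands holds the number of controls fixed. We show that, after one change to the variance formula, the bands have asymptotically exact coverage whenever the degrees of freedom $N$ left by the controls diverge, however slowly. The data are i.i.d. from a semi-linear model with a smooth regression function and heteroskedastic errors with four bounded conditional moments. We require overlap: given the many controls, the density of the binned variable is bounded above and below and has a Lipschitz ratio to its marginal density. No sparsity, moment, rank or leverage condition is placed on these controls. The band has the usual width, with $N$ in place of the sample size $n$, and a lower bound shows that this replacement cannot be avoided. Under the same assumptions the unmodified band is valid with $o(n/\log n)$ controls, but its coverage can tend to zero when their number is proportional to $n$.

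Keywords: binned scatter plot, many covariates, splines, heteroskedasticity, robust bias correction, uniform inference.

## 1 Introduction

Binned scatter plots are usually adjusted for controls, and the list of controls is often long. Cattaneo, Crump, Farrell, and Feng (2019, henceforth CCFF) treat the adjusted plot as a semi-linear least squares estimator on quantile-spaced bins. Their central inference result, Theorem 3, states that a robust bias-corrected band with $J\asymp n^{1/(2p+3)}$ bins has asymptotically exact coverage. The number of controls is fixed in that theorem.

Our first contribution is to remove this restriction. We add to the model of CCFF a block of $d$ further controls that satisfy an overlap condition, and we prove exact asymptotic coverage whenever $n-d\to\infty$. For example, $d=\lfloor n-\log n\rfloor$ is allowed. The band requires one change to the variance formula and no new tuning parameter. When $d=0$, the overlap condition reduces to the density condition of CCFF, the band is theirs, and we recover their Theorem 3.

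Our second contribution is to show when the change matters. The original band remains valid if $d=o(n/\log n)$, and it can fail completely if $d$ is proportional to $n$. Third, we prove that the loss of $d$ observations in the width of the band is unavoidable when the coefficients on the controls are unrestricted.

Section 2 describes the results informally and reviews related work. Section 3 defines the procedure, Section 4 gives the assumptions and the number of bins, and Section 5 states the theorems. Section 6 offers recommendations and Section 7 concludes. All proofs are in the supplemental appendix.

## 2 Overview of Results

The model is
$$y_i=\mu(x_i)+\mathbf w_i'\boldsymbol\gamma+\mathbf z_i'\boldsymbol\delta+\epsilon_i,\qquad \mathbb E[\epsilon_i\mid x_i,\mathbf w_i,\mathbf z_i]=0. \tag{2.1}$$
The vector $\mathbf w_i$ has fixed dimension, as in CCFF. The new controls are $\mathbf z_i\in\mathbb R^d$, with sample mean $\bar{\mathbf z}$. Let $\mathbf M$ be the residual projection matrix for a regression on $\mathbf z_i-\bar{\mathbf z}$ without an intercept, and put
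$$N=\operatorname{tr}\mathbf M\ge n-d .$$

### Contribution 1: A Band for Many Controls

CCFF estimate the variance by a sandwich in which all three matrices use the raw binscatter basis. The Eicker–White formula uses the residualized basis in all three. We residualize the basis on $\mathbf z_i-\bar{\mathbf z}$ in the two outer matrices and keep the raw basis in the middle one.

The intuition is as follows. The estimation error at $x$ is essentially $\sum_i k_x(x_i)(\mathbf M\boldsymbol\epsilon)_i$, where the weight function $k_x$ concentrates on a few bins near $x$. The controls make the entries of $\mathbf M\boldsymbol\epsilon$ correlated. Under overlap, however, two observations linked through the controls rarely fall into the same few bins. The cross terms in the variance are therefore negligible, and squared residuals estimate the rest. Theorem 1 shows that the resulting band is valid whenever $N\to\infty$.

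### Contribution 2: The Range of the Original Band

When $x_i$ and $\mathbf z_i$ are independent, the standard errors of CCFF are too small by the factor $N/n$. Theorem 2 shows that their coverage then tends to zero if $(1-N/n)\sqrt{\log J}\to\infty$. It also shows, without independence, that their band is valid if $(1-N/n)\log J\to0$.

### Contribution 3: The Effective Sample Size

The number of bins and the width of our band are governed by $N$. Theorem 3 gives a lower bound on the width of any valid band. It holds separately for each distribution of $(x_i,\mathbf z_i)$ that we allow.

### Related Work and Technicalities

The published version of CCFF (2024) develops their theory further, still with a fixed number of controls. We take from it the practice of evaluating controls at their sample mean. Cattaneo, Farrell, and Feng (2020) and Cattaneo, Feng, and Shigida (2024) give uniform inference for partitioning estimators, without a growing block of linear controls. Bach, Klaassen, Kueck, and Spindler (2020) obtain bands with high-dimensional controls under sparsity.

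Without sparsity, the closest results concern finite-dimensional parameters. Cattaneo, Jansson, and Newey (2018) show that the Eicker–White estimator is inconsistent with many controls, and they correct it when all leverages stay below $1/2$. The leave-out methods of Kline, Saggio, and Sølvsten (2020) and Jochmans (2022) allow leverages bounded away from one, but restrict the size of the regression function. These results exclude $d/n\to1$. They do not require overlap, so our theorems do not contain them. The idea that randomness in a regressor can make correlation among errors ignorable appears in Barrios, Diamond, Imbens, and Kolesár (2012) and Chetverikov, Hahn, Liao, and Santos (2023).

Like CCFF, we use robust bias correction (Calonico, Cattaneo, and Farrell, 2018) and approximate the supremum while keeping the random bins. Two new difficulties arise. The residualized Gram matrix is not banded, and $N$ may be so much smaller than $n$ that no bound can involve even $\log n$. A main tool for the second difficulty is Lemma 1, a distribution-free inequality for misspecified least squares. Rosset and Tibshirani (2020) prove different inequalities in a similar spirit.

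## 3 Formalizing Binscatter with Many Controls

Normalize the support of $x_i$ to $\mathcal X=[0,1]$. Cut it into $J\ge2$ bins, closed on the left, at the order statistics $x_{(\lfloor nj/J\rfloor)}$, $1\le j<J$. For $0\le s\le p$, let $\mathcal S$ be the space of piecewise polynomials of degree $p$ on these bins with $s-1$ continuous derivatives; $s=0$ imposes no continuity. Let $\mathbf b=(b_1,\dots,b_K)'$ be its B-spline basis. Write $\mathbf B,\mathbf W,\mathbf Z$ for the matrices with rows $\mathbf b(x_i)',\mathbf w_i',\mathbf z_i'$, and write $\mathbf X=(x_1,\dots,x_n)$ and $\mathbf D$ for the full data.

Regress $y_i$ on $\mathbf b(x_i)$, $\mathbf w_i$ and $\mathbf z_i-\bar{\mathbf z}$. Denote the first two coefficient vectors by $\widehat{\boldsymbol\beta},\widehat{\boldsymbol\gamma}$ and the residuals by $\widehat\epsilon_i$. The target and the estimator of its $v$-th derivative are
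$$\Upsilon(x)=\mu(x)+\bar{\mathbf z}'\boldsymbol\delta,\qquad \widehat\Upsilon^{(v)}(x)=\mathbf b^{(v)}(x)'\widehat{\boldsymbol\beta}.$$
The shift $\bar{\mathbf z}'\boldsymbol\delta$ is needed because the level of $\mu$ may be unidentified. We have $\Upsilon^{(v)}=\mu^{(v)}$ if $v\ge1$ or $d=0$.

Define
$$k_x(t)=\mathbf b(t)'(\mathbf B'\mathbf M\mathbf B)^{-1}\mathbf b^{(v)}(x),\qquad \widehat\Omega(x)=\sum_{i=1}^n k_x(x_i)^2\,\widehat\epsilon_i^{\,2}. \tag{3.1}$$
With $\xi_1,\dots,\xi_n$ i.i.d. standard normal and independent of $\mathbf D$, put
$$\widehat T_p(x)=\frac{\widehat\Upsilon^{(v)}(x)-\Upsilon^{(v)}(x)}{\widehat\Omega(x)^{1/2}},\qquad \widehat Z_p(x)=\frac{\sum_i k_x(x_i)\widehat\epsilon_i\xi_i}{\widehat\Omega(x)^{1/2}} .$$
Let $\mathfrak c$ be the $1-\alpha$ quantile of $\sup_x|\widehat Z_p(x)|$ given $\mathbf D$. The band is
$$\widehat I_p(x)=\big[\widehat\Upsilon^{(v)}(x)\pm\mathfrak c\,\widehat\Omega(x)^{1/2}\big].$$
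Replacing $\mathbf B'\mathbf M\mathbf B$ by $\mathbf B'\mathbf B$ in (3.1) gives the band of CCFF, which we denote by $\widehat I^\circ_p$.

## 4 Implementing Binscatter with Many Controls

The dimension $d$, the parameters and the distribution of the data may all change with $n$. The constants $0<c<C$ below do not.

**Assumption 1.** *The observations are i.i.d. and satisfy (2.1).*

*(a) Given $\mathbf z_i$, the variable $x_i$ has a density with $c\le f(x\mid\mathbf z)\le C$ on $\mathcal X$. With $f$ the marginal density, $\rho(x,\mathbf z)=f(x\mid\mathbf z)/f(x)$ is $C$-Lipschitz in $x$.*

*(b) $\mathbb E[\epsilon_i^2\mid x_i,\mathbf z_i]\ge c$, $\ \mathbb E[\epsilon_i^4\mid x_i,\mathbf z_i]\le C$, and $\mathbb E[\epsilon_i^2\mid x_i,\mathbf w_i,\mathbf z_i]\le C$.*

*(c) If $\mathbf w_i$ is present, then $\mathbb E[\|\mathbf w_i\|^4\mid x_i,\mathbf z_i]\le C$ and $\mathbb E\big[\mathbb V[\mathbf w_i\mid x_i,\mathbf z_i]\mid\mathbf z_i\big]\succeq c\mathbf I$.*

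For $d=0$, these conditions follow from Assumption 1 of CCFF. Part (a) is the overlap condition, and it is not imposed on $\mathbf w_i$. Some restriction of this kind is needed, since otherwise $\mathbf z_i$ could contain a rich basis of functions of $x_i$. The controls $\mathbf z_i$ may be collinear, discrete or heavy tailed, their leverages may equal one, and $\boldsymbol\delta$ is unrestricted.

We do not assume that $\mathbb E[\mathbf b(x_i)\mid\mathbf z_i]$ is close to linear in $\mathbf z_i$. Its residual sum of squares could therefore seem to be of order $n$, which would dominate when $N$ is much smaller. Random sampling rules this out.

**Lemma 1** (Residual Sums of Squares)**.** *Let $(g_i,\mathbf z_i)$ be i.i.d. with $g_i$ bounded, and let $\boldsymbol\Pi$ project onto the orthogonal complement of the columns of $\mathbf Z$. Then*
$$\mathbb E[\mathbf g'\boldsymbol\Pi\mathbf g\mid\operatorname{tr}\boldsymbol\Pi]\le\mathbb E\Big[\sum_i\Pi_{ii}g_i^2\,\Big|\,\operatorname{tr}\boldsymbol\Pi\Big].$$

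We choose $J\asymp N^{1/(2p+3)}$. This is the IMSE-optimal rate of CCFF with $N$ in place of $n$.

## 5 Using Binscatter with Many Controls

### 5.1 Uniform Inference and Confidence Bands

**Lemma 2** (Distribution of the Supremum)**.** *Let Assumption 1 hold, with $p\ge1$, $0\le v,s\le p$, $\mu\in C^{p+1}$ and $\|\mu^{(p+1)}\|_\infty\le C$. Let $J$ be a function of $\mathbf Z$ such that*
$$J^2\log^5(J)/N\to_{\mathbb P}0,\qquad NJ^{-2p-3}\log J\to_{\mathbb P}0. \tag{5.1}$$
*Then*
$$\sup_u\Big|\mathbb P\big[\sup_x|\widehat T_p(x)|\le u\,\big|\,\mathbf X,\mathbf Z\big]-\mathbb P\big[\sup_x|\widehat Z_p(x)|\le u\,\big|\,\mathbf D\big]\Big|\to_{\mathbb P}0 .$$
*The band $\widehat I_p$ has coverage tending to $1-\alpha$ and maximal width $O_{\mathbb P}\big(J^v\sqrt{J\log J/N}\big)$.*

The conditions (5.1) are those of Lemma 2 in CCFF, with $N$ for $n$ and one logarithm fewer. Our lemma omits fits of degree zero, which a bias-corrected band never uses. The main result follows.

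**Theorem 1** (Confidence Bands with Many Controls)**.** *Let Assumption 1 hold, with $p\ge0$, $q\ge1$, $0\le v,s\le p$, $\mu\in C^{p+q+1}$ and $\|\mu^{(p+q+1)}\|_\infty\le C$. Let $J$ be a function of $N$ with $J\asymp N^{1/(2p+3)}$. If $N\to_{\mathbb P}\infty$, and in particular if $n-d\to\infty$, then*
$$\mathbb P\big[\Upsilon^{(v)}(x)\in\widehat I_{p+q}(x)\text{ for all }x\in\mathcal X\big]\to1-\alpha .$$
*The maximal width is $O_{\mathbb P}\big(N^{-(p+1-v)/(2p+3)}\sqrt{\log N}\big)$.*

**Remark 1** (The Lipschitz Condition)**.** If $N/n$ is bounded away from zero, the Lipschitz condition in Assumption 1(a) can be dropped. It is used only to prove (SA.1), which is then immediate. ⌟

### 5.2 The Original Band

**Theorem 2** (Validity and Failure without the Modification)**.** *Let the conditions of Lemma 2 hold.*

*(a) If $(1-N/n)\log J\to_{\mathbb P}0$, and in particular if $d=o(n/\log n)$, then the coverage of $\widehat I_p^\circ$ tends to $1-\alpha$.*

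*(b) If $x_i$ and $\mathbf z_i$ are independent and $(1-N/n)\sqrt{\log J}\to_{\mathbb P}\infty$, then the coverage of $\widehat I^\circ_p$ tends to zero.*

The same statements hold for $\widehat I^\circ_{p+q}$ in the setting of Theorem 1.

### 5.3 A Lower Bound

**Theorem 3** (Effective Sample Size)**.** *Fix integers $m>v\ge0$ and any law of $(x_i,\mathbf z_i)$ satisfying Assumption 1(a). Let $\mathbf w_i$ be absent, and let $\epsilon_i$ be standard normal and independent of $(x_i,\mathbf z_i)$. Suppose a band covers $\Upsilon^{(v)}$ with probability at least $3/4$ for every $\boldsymbol\delta$ and every $\mu\in C^m$ with $\|\mu^{(m)}\|_\infty\le1$. Then, for $\mu=0$ and some $\boldsymbol\delta$, its maximal width is at least*
$$c_0\,(\mathbb EN)^{-(m-v)/(2m+1)}$$
*with probability at least $1/4$. The constant $c_0>0$ depends only on $m$, $v$ and $C$.*

Suppose $N$ is nonrandom, as when $\mathbf z_i$ has a density and $N=n-d\geq1$. Then $N\to\infty$ is necessary for a valid band of vanishing width, so this condition in Theorem 1 cannot be weakened. For $m\ge2$, Lemma 2 with degree $m-1$ and $J\asymp(N\log^2N)^{1/(2m+1)}$ attains the bound up to logarithms of $N$.

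## 6 Recommendations for Practice

Step 1. Put in $\mathbf w_i$ the few controls that are closely tied to $x_i$, and put the rest in $\mathbf z_i$. Check that $x_i$ plausibly varies over its whole support given $\mathbf z_i$.

Step 2. Compute $N$, and treat it as the sample size when choosing $J$.

Step 3. Fit degree $p+1$ and form the band from (3.1). The only extra computation is to residualize the basis on the centered $\mathbf z_i$.

## 7 Conclusion

Under overlap, binscatter bands remain valid with any number of controls that leaves diverging degrees of freedom, provided that only the outer matrices of the sandwich are residualized. We have not treated clustered errors, designs without overlap, or a number of bins selected using the outcomes.

## References

Bach, P., S. Klaassen, J. Kueck, and M. Spindler (2020): "Estimation and Uniform Inference in Sparse High-Dimensional Additive Models," arXiv:2004.01623.

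Barrios, T., R. Diamond, G. W. Imbens, and M. Kolesár (2012): "Clustering, Spatial Correlations, and Randomization Inference," *Journal of the American Statistical Association*, 107.

Calonico, S., M. D. Cattaneo, and M. H. Farrell (2018): "On the Effect of Bias Estimation on Coverage Accuracy in Nonparametric Inference," *Journal of the American Statistical Association*, 113.

Cattaneo, M. D., R. K. Crump, M. H. Farrell, and Y. Feng (2019): "On Binscatter," arXiv:1902.09608v1. Published version (2024): *American Economic Review*, 114.

Cattaneo, M. D., M. H. Farrell, and Y. Feng (2020): "Large Sample Properties of Partitioning-Based Series Estimators," *Annals of Statistics*, 48.

Cattaneo, M. D., Y. Feng, and B. Shigida (2024): "Uniform Estimation and Inference for Nonparametric Partitioning-Based M-Estimators," arXiv:2409.05715.

Cattaneo, M. D., M. Jansson, and W. K. Newey (2018): "Inference in Linear Regression Models with Many Covariates and Heteroscedasticity," *Journal of the American Statistical Association*, 113.

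Chernozhukov, V., D. Chetverikov, and K. Kato (2016): "Empirical and Multiplier Bootstraps for Suprema of Empirical Processes of Increasing Complexity, and Related Gaussian Couplings," *Stochastic Processes and their Applications*, 126.

Chetverikov, D., J. Hahn, Z. Liao, and A. Santos (2023): "Standard Errors When a Regressor Is Randomly Assigned," arXiv:2303.10306.

de la Peña, V. H., and E. Giné (1999): *Decoupling: From Dependence to Independence*. Springer.

Demko, S., W. F. Moss, and P. W. Smith (1984): "Decay Rates for Inverses of Band Matrices," *Mathematics of Computation*, 43.

Jochmans, K. (2022): "Heteroscedasticity-Robust Inference in Linear Regression Models with Many Covariates," *Journal of the American Statistical Association*, 117.

Kline, P., R. Saggio, and M. Sølvsten (2020): "Leave-Out Estimation of Variance Components," *Econometrica*, 88.

Rosset, S., and R. J. Tibshirani (2020): "From Fixed-X to Random-X Regression: Bias-Variance Decompositions, Covariance Penalties, and Prediction Error Estimation," *Journal of the American Statistical Association*, 115.

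Schumaker, L. L. (2007): *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

# Supplemental Appendix

## SA-1 Proof of Lemma 1

By exchangeability, it suffices to show that $\mathbb E[\Pi_{12}g_1g_2\mathbb 1(\operatorname{tr}\boldsymbol\Pi=k)]\le0$ for each $k$. Condition on $\mathbf z_3,\dots,\mathbf z_n$.

The matrix $\boldsymbol\Pi^\tau=(\mathbf I+\tau\mathbf Z\mathbf Z')^{-1}$ tends to $\boldsymbol\Pi$ as $\tau\to\infty$. Put $\mathbf S=\tau^{-1}\mathbf I+\sum_{i\ge3}\mathbf z_i\mathbf z_i'$. By the Schur complement formula, the leading $2\times2$ block of $\boldsymbol\Pi^\tau$ is the inverse of $\mathbf I_2+[\mathbf z_a'\mathbf S^{-1}\mathbf z_b]_{a,b\le2}$. Let $\lambda_a=(1+\mathbf z_a'\mathbf S^{-1}\mathbf z_a)^{-1/2}$ and $\boldsymbol\phi_a=\lambda_a\mathbf S^{-1/2}\mathbf z_a$, so that $\|\boldsymbol\phi_a\|<1$. Then
$$\Pi^\tau_{12}=-\frac{\lambda_1\lambda_2\,\boldsymbol\phi_1'\boldsymbol\phi_2}{1-(\boldsymbol\phi_1'\boldsymbol\phi_2)^2}=-\sum_{j\text{ odd}}\big\langle\lambda_1\boldsymbol\phi_1^{\otimes j},\lambda_2\boldsymbol\phi_2^{\otimes j}\big\rangle .$$
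The terms have a common sign and $|\Pi^\tau_{12}|\le1$, so we may integrate term by term. For any bounded function $\chi$, with $\chi_a=\chi(g_a,\mathbf z_a)$,
$$\mathbb E[\Pi^\tau_{12}\chi_1\chi_2]=-\sum_{j\text{ odd}}\big\|\mathbb E[\chi_1\lambda_1\boldsymbol\phi_1^{\otimes j}]\big\|^2\le0 .$$
By dominated convergence, $\mathbb E[\Pi_{12}\chi_1\chi_2]\le0$.

Let $\mathcal L$ be the span of $\mathbf z_3,\dots,\mathbf z_n$. If $\Pi_{12}\ne0$, then $\Pi_{11}>0$, so the relation $\sum_i\Pi_{1i}\mathbf z_i=\mathbf 0$ involves both $\mathbf z_1$ and $\mathbf z_2$. Either both lie in $\mathcal L$ and $\operatorname{tr}\boldsymbol\Pi=n-\dim\mathcal L$, or neither does and $\operatorname{tr}\boldsymbol\Pi=n-\dim\mathcal L-1$. Taking $\chi_a=g_a\mathbb 1(\mathbf z_a\in\mathcal L)$ and $\chi_a=g_a\mathbb 1(\mathbf z_a\notin\mathcal L)$ covers the two cases. ∎

## SA-2 Conventions

The conditions of Lemma 2 are in force through Section SA-8.

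**Conditioning on the controls.** We have $\mathbf M=\boldsymbol\Pi+\mathbf 1\mathbf 1'/n$, where $\boldsymbol\Pi$ is the projection of Lemma 1 for the regressors $(1,\mathbf z_i')$. If $g_i$ is a mean-zero function of $\mathbf z_i$ bounded by $G$, that lemma gives $\mathbb E[\|\mathbf M\mathbf g\|^2/N]\le2G^2$.

Let $\boldsymbol\rho_t=(\rho(t,\mathbf z_i)-1)_{i\le n}$. Its entries are bounded with mean zero, and so are those of its derivative $\dot{\boldsymbol\rho}_t$ for almost every $t$. Since $\sup_t\|\mathbf M\boldsymbol\rho_t\|\le\|\mathbf M\boldsymbol\rho_0\|+\int_0^1\|\mathbf M\dot{\boldsymbol\rho}_t\|dt$,
$$\sup_t\|\mathbf M\boldsymbol\rho_t\|+\big\|\mathbf M(\mathbb E[\mathbf W\mid\mathbf Z]-\mathbf 1\mathbf w_0')\big\|_F=O_{\mathbb P}(\sqrt N),\qquad \mathbf w_0=\mathbb E\mathbf w_i . \tag{SA.1}$$
It therefore suffices to argue conditionally on $\mathbf Z$, along any sequence of its values for which (5.1) and (SA.1) hold deterministically.

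From now on all expectations are conditional on $\mathbf Z$. The observations are independent, $\mathbf M,N,J$ are nonrandom, and $f$ still denotes the marginal density. For random quantities, $a\lesssim b$ means $a=O_{\mathbb P}(b)$, uniformly in $x$. We use $\sum_jM_{ij}^2=M_{ii}\le1$ repeatedly. Set
$$\eta=J^{-1/2}+J/\sqrt N .$$
By (5.1), $J\to\infty$ and $\eta\log^2J\to0$.

**Function classes.** For a closed interval $I\subset\mathcal X$, let $\mathcal V(I)$ consist of the functions that vanish off $I$, are right-continuous on $I$, and have supremum norm plus variation on $I$ at most one. If $h\in\mathcal V(I)$ and $g\in\mathcal V(I')$, then $hg\in\mathcal V(I\cap I')$.

For a function $h$, let $\|h\|_r$ be its $L_r(\mathcal X)$ norm, and put $h_i=h(x_i)$ and $\mathbf h=(h_i)_{i\le n}$. A tilde denotes centering: $\tilde h_i=h_i-\mathbb Eh_i$. When $h$ depends on the data, such expectations are computed with $h$ held fixed. A *multiplier* is a sequence $\psi_i$, each a function of observation $i$, with $\mathbb E[\psi_i^2\mid x_i]$ uniformly bounded.

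**Splines.** Let $\bar f=n^{-1}\sum_if(\cdot\mid\mathbf z_i)$. By Lemma SA-1 below with $m=1$, the empirical distribution function is uniformly within $O_{\mathbb P}(n^{-1/2})$ of its mean. Hence the knots are uniformly within $o_{\mathbb P}(1/J)$ of the corresponding quantiles of $\bar f$.

We may therefore work on an event, of probability tending to one, on which all bins have length $\asymp1/J$ and each $b_k$ vanishes outside a *nonrandom* interval $I_k$. Here $|I_k|\lesssim1/J$, each $I_k$ meets boundedly many others, and $K\asymp J$. Standard spline theory (Schumaker, 2007, Chapters 4 and 6) gives the following.

- (S1) $b_k\ge0$, $\sum_kb_k=1$, and $\|\boldsymbol\beta'\mathbf b\|_2^2\asymp\|\boldsymbol\beta\|^2/J$.
- (S2) Within bins, $\|\mathbf b^{(j)}(x)\|\asymp J^j$ for $j\le p$, and at most $p+1$ entries are nonzero.
- (S3) Some $\mu_J\in\mathcal S$, depending only on $\mu$ and the knots, has error $r=\mu-\mu_J$ with $\|r^{(j)}\|_\infty\lesssim J^{j-p-1}$ for $j\le p$.

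Adding a constant to $\mu_J$, we arrange that $\int rf=0$. Both $b_k$ and $J^{p+1}rb_k$ lie in a fixed multiple of $\mathcal V(I_k)$.

## SA-3 Moment Bounds

The suprema in this section take care of the random knots.

**Lemma SA-1.** *For $m\le3$, a nonrandom array $A$, nonrandom intervals $I^l$ and multipliers $\psi^l$,*
$$\mathbb E\sup_{h^l\in\mathcal V(I^l)}\Big|\sum_{i_1,\dots,i_m\text{ distinct}}A_{i_1\dots i_m}\prod_{l=1}^m\widetilde{(h^l\psi^l)}_{i_l}\Big|^2\lesssim\|A\|_F^2\prod_{l=1}^m|I^l| .$$
*If the summand has a further factor $\mathbb E[h^0_{i_1}\psi^0_{i_1}]$, and the supremum also runs over $h^0\in\mathcal V(I^0)$, then the bound gains a factor $|I^0|^2$.*

*Proof.* Each $h\in\mathcal V(I)$ is a signed mixture, of total mass at most one, of the indicators $\mathbb 1(x\in I,x\ge t)$. It suffices to take suprema over thresholds $t_1,\dots,t_m$ and, by monotone convergence, over finitely many of them.

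The decoupling inequality of de la Peña and Giné (1999, Theorem 3.1.1) applies to Banach-valued sums over distinct indices of independent observations. It bounds their second moment by a constant times that of the sum in which the $l$-th factor uses its own independent copy of the sample. Symmetrization in each copy then replaces the centered factors by uncentered factors with independent random signs.

Order the $l$-th copy by its $x$ values. Given everything except its signs, the sums indexed by $t_l$ are partial sums of independent symmetric vectors, normed by the supremum over the other thresholds. Lévy's inequality removes the supremum over $t_l$ at the cost of a factor two. After $m$ such steps we are left with
$$\sum A_{i_1\dots i_m}^2\prod_l\mathbb E\big[\mathbb 1(x_{i_l}\in I^l)(\psi^l_{i_l})^2\big],$$
which gives the first claim.

For the second claim, write
$$\mathbb E[h^0_i\psi^0_i]=\int_{I^0}h^0(t)\,\varphi_i(t)\,dt, \tag{SA.2}$$
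where the $\varphi_i$ are bounded and nonrandom. Apply the first claim for each $t$, and then Minkowski's integral inequality. ∎

Let $\sigma_i^2=\mathbb E[\epsilon_i^2\mid x_i]$, $\boldsymbol\Sigma=\operatorname{diag}(\sigma_i^2)$ and $\mathbf R=\mathbf M\boldsymbol\Sigma\mathbf M$.

**Lemma SA-2.** *Let the suprema run over $h\in\mathcal V(I_k)$ and $g\in\mathcal V(I_l)$. For a nonrandom vector $\mathbf a$ and a multiplier $\psi$:*

*(a) $\mathbb E\sum_k\sup(\tilde{\mathbf h}'\mathbf a)^2\lesssim\|\mathbf a\|^2$.*

*(b) $\mathbb E\sum_{k,l}\sup\big|\sum_{i,j}M_{ij}\tilde h_i\widetilde{(g\psi)}_j-\sum_iM_{ii}\operatorname{Cov}(h_i,g_i\psi_i)\big|^2\lesssim N$.*

*(c) $\mathbb E\sum_{k,l}\sup\big|\sum_{i\ne j}R_{ij}\tilde h_i\tilde g_j\big|^2\lesssim N$.*

*(d) $\mathbb E\big(\sum_k\sup(\mathbf M\tilde{\mathbf h})_i^2\big)^{m/2}\lesssim M_{ii}$ for $m=4,8$.*

*Proof.* Part (a) is Lemma SA-1 with $m=1$.

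(b) The terms with $i\ne j$ contribute $O(N/J^2)$ for each pair $(k,l)$. On the diagonal,
$$\tilde h_i\widetilde{(g\psi)}_i-\operatorname{Cov}(h_i,g_i\psi_i)=\widetilde{(hg\psi)}_i-\mathbb E[h_i]\widetilde{(g\psi)}_i-\mathbb E[g_i\psi_i]\tilde h_i .$$
These terms contribute $O(N|I_k\cap I_l|+N/J^3)$. Sum over $(k,l)$.

(c) Put $\nu_a=\sigma_a^2-\mathbb E\sigma_a^2$, so that $R_{ij}=\mathbb ER_{ij}+\sum_aM_{ia}M_{ja}\nu_a$. We show that each resulting piece contributes $O(N/J^2)$ per pair $(k,l)$.

For $\mathbb ER_{ij}$, use Lemma SA-1 with $m=2$ and $\|\mathbb E\mathbf R\|_F^2\lesssim N$. For $a\notin\{i,j\}$, use $m=3$ with $I^3=\mathcal X$ and $\sum_{i,j,a}M_{ia}^2M_{ja}^2\le N$. The cases $a=i$ and $a=j$ are symmetric, and the first gives
$$\sum_{i\ne j}M_{ii}M_{ij}\Big\{\widetilde{(h\nu)}_i-\mathbb E[h_i]\nu_i+\mathbb E[h_i\nu_i]\Big\}\tilde g_j .$$
Lemma SA-1 with $m=2$ handles the first two terms in braces. By (SA.2), the third gives
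$$\int_{I_k}h(t)\,\tilde{\mathbf g}'(\mathbf M-\mathbf M_\Delta)\mathbf M_\Delta\boldsymbol\varphi(t)\,dt,\qquad\mathbf M_\Delta=\operatorname{diag}(M_{ii}).$$
The vector multiplying $\tilde{\mathbf g}$ is nonrandom with squared norm $O(N)$. By the case $m=1$, this piece contributes $O(N/J^3)$.

(d) Reduce to indicators, symmetrize, and condition on $\mathbf X$. By the triangle inequality in $L_{m/2}$ and the inequalities of Lévy and Khintchine, the $L_{m/2}$ norm of the symmetrized sum is at most a constant times $\sum_k\sum_jM_{ij}^2\mathbb 1(x_j\in I_k)\lesssim M_{ii}$. ∎

## SA-4 The Weight Function

Define
$$\boldsymbol\ell_t=\mathbf M\boldsymbol\rho_t+\sqrt{N/n}\,\mathbf 1,\qquad\Lambda h=\int h(t)f(t)\boldsymbol\ell_t\,dt,\qquad\mathcal Ah=h-\big(1-\sqrt{N/n}\big)\int hf .$$
By (SA.1), $\sup_t\|\boldsymbol\ell_t\|\lesssim\sqrt N$, so $\|\Lambda h\|\lesssim\sqrt N\|h\|_1$. Also $\Lambda1=\sqrt{N/n}\,\mathbf 1$. The map $\mathcal A$ only rescales the mean of $h$, so it is a bijection of $\mathcal S$. Since $\mathbf M\mathbf 1=\mathbf 1$ and $\mathbb E\mathbf h=\int h(t)f(t)(\mathbf 1+\boldsymbol\rho_t)dt$,
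$$\mathbf M\big(\mathcal Ah(x_i)\big)_{i\le n}=\mathbf M\tilde{\mathbf h}+\Lambda h. \tag{SA.3}$$

Let $\mathbf V$ and $\mathbf L$ be the $n\times K$ matrices with columns $\sqrt{J/N}\,\mathbf M\tilde{\mathbf b}_k$ and $\sqrt{J/N}\,\Lambda b_k$. Put $\mathbf Q=(\mathbf V+\mathbf L)'(\mathbf V+\mathbf L)$. The columns of $\mathbf L$ have norm $O(J^{-1/2})$. Lemma SA-2(a) and the Cauchy–Schwarz inequality on each $I_k$ give
$$\int\|\mathbf V'\boldsymbol\ell_t\|^2dt\lesssim J,\qquad\|\mathbf V'\mathbf L\|_F^2\lesssim\frac1N\int\|\mathbf V'\boldsymbol\ell_t\|^2dt\lesssim\frac JN. \tag{SA.4}$$

Let $f_M=N^{-1}\sum_iM_{ii}f(\cdot\mid\mathbf z_i)$, which lies between $c$ and $C$. The matrix $\mathbf Q_0=J\int\mathbf b\mathbf b'f_M$ is banded, and its eigenvalues are $\asymp1$ by (S1).

**Lemma SA-3.** *The eigenvalues of $\mathbf Q$ are $\asymp1$, and the largest column norm of $\mathbf Q-\mathbf Q_0$ is $O_{\mathbb P}(\eta)$.*

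*Proof.* By Lemma SA-2(b) and (SA.4),
$$\mathbf Q=\frac JN\sum_iM_{ii}\mathbb V[\mathbf b(x_i)]+\mathbf L'\mathbf L+\mathbf E,\qquad\|\mathbf E\|_F\lesssim J/\sqrt N .$$
The first two terms together differ from $\mathbf Q_0$ by a matrix with entries $O(1/J)$. This proves the column bound and $\|\mathbf Q\|\lesssim1$.

For the lower bound, let $h=\boldsymbol\beta'\mathbf b$ and $\bar h=\int hf$. Overlap gives $\mathbb V[h_i]\gtrsim\|h-\bar h\|_2^2$. Since $\|\Lambda1\|=\sqrt N$,
$$\sqrt N|\bar h|\le\|\Lambda h\|+\|\Lambda(h-\bar h)\|\lesssim\|\Lambda h\|+\sqrt N\|h-\bar h\|_2 .$$
Therefore $\boldsymbol\beta'(\mathbf Q-\mathbf E)\boldsymbol\beta\gtrsim J\|h-\bar h\|_2^2+(J/N)\|\Lambda h\|^2\gtrsim J\|h\|_2^2\asymp\|\boldsymbol\beta\|^2$. ∎

In particular, $\mathbf B'\mathbf M\mathbf B$ is invertible with probability tending to one. Set $\kappa=J^v\sqrt{J/N}$ and
$$\mathbf a_x=J^{-v}(\mathcal A\mathbf b)^{(v)}(x),\quad\boldsymbol\theta_x=\mathbf Q^{-1}\mathbf a_x,\quad h_x=\sqrt{J/N}\,\boldsymbol\theta_x'\mathbf b,\quad\mathbf u_x=(\mathbf V+\mathbf L)\boldsymbol\theta_x .$$
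The function $k_x$ is the unique element of $\mathcal S$ with $\mathbf k_x'\mathbf M\mathbf g=g^{(v)}(x)$ for all $g\in\mathcal S$. Testing this with $g=\mathcal Ab_l$ and using (SA.3) shows that
$$k_x=\kappa\,\mathcal Ah_x,\qquad\mathbf M\mathbf k_x=\kappa\,\mathbf u_x .$$

The vector $\mathbf a_x-J^{-v}\mathbf b^{(v)}(x)$ has entries $O(1/J)$. By (S2), $\|\mathbf a_x\|_{\ell_1}\lesssim1$ and $\|\mathbf a_x\|\asymp1$. Hence $\|\boldsymbol\theta_x\|\asymp\|\mathbf u_x\|\asymp1$.

The inverse of a positive definite matrix with bounded bandwidth and eigenvalues $\asymp1$ has entries that decay geometrically away from the diagonal (Demko, Moss, and Smith, 1984). Thus $\|\mathbf Q_0^{-1}\mathbf a_x\|_{\ell_1}\lesssim1$, and Lemma SA-3 gives
$$\|\boldsymbol\theta_x-\mathbf Q_0^{-1}\mathbf a_x\|=\|\mathbf Q^{-1}(\mathbf Q-\mathbf Q_0)\mathbf Q_0^{-1}\mathbf a_x\|\lesssim\eta. \tag{SA.5}$$
It follows that $\|\boldsymbol\theta_x\|_{\ell_1}\lesssim\eta\sqrt J$, and therefore
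$$\|h_x\|_1\lesssim\eta/\sqrt N,\qquad\|h_x\|_2\lesssim1/\sqrt N,\qquad\|\mathbf L\boldsymbol\theta_x\|\lesssim\eta,\qquad\|\mathbf V\boldsymbol\theta_x\|\asymp1. \tag{SA.6}$$

## SA-5 Linearization

**Lemma SA-4.** *Let $\boldsymbol\zeta$ be $J^{p+1}\mathbf r$ or a column of $\mathbf W-\mathbf 1\mathbf w_0'$. Then $\|\mathbf M\boldsymbol\zeta\|\lesssim\sqrt N$ and $|\mathbf u_x'\boldsymbol\zeta|\lesssim\eta\sqrt N$.*

*Proof.* First, $\|\mathbf M\mathbb E\boldsymbol\zeta\|\lesssim\sqrt N$ and $\|\mathbf V'\mathbf M\mathbb E\boldsymbol\zeta\|\lesssim\sqrt J$. For $r$, this follows from $\mathbf M\mathbb E\boldsymbol\zeta=\Lambda(J^{p+1}r)$ and (SA.4). For $\mathbf W$, it follows from (SA.1) and Lemma SA-2(a).

Next, $\|\mathbf M\tilde{\boldsymbol\zeta}\|^2\lesssim N$. For $\mathbf W$, take expectations. For $r$, write $\zeta_i=\sum_l\zeta_ib_l(x_i)$ and apply Lemma SA-2(b), which gives the bound $N+K\sqrt N\lesssim N$.

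In both cases, the same decomposition and Lemma SA-2(b) give
$$|\tilde{\mathbf h}_x'\mathbf M\tilde{\boldsymbol\zeta}|\lesssim N\|h_x\|_1+\sqrt{J/N}\,\|\boldsymbol\theta_x\|\sqrt{KN}\lesssim\eta\sqrt N .$$
Here we used $|\operatorname{Cov}(h_i,\zeta_i)|\lesssim\|h\|_1$ and $J\le\eta\sqrt N$. Finally,
$$|\mathbf u_x'\boldsymbol\zeta|\le|\tilde{\mathbf h}_x'\mathbf M\tilde{\boldsymbol\zeta}|+\|\boldsymbol\theta_x\|\|\mathbf V'\mathbf M\mathbb E\boldsymbol\zeta\|+\|\mathbf L\boldsymbol\theta_x\|\|\mathbf M\boldsymbol\zeta\|\lesssim\eta\sqrt N.\qquad∎$$

**Lemma SA-5.** *We have $\|\widehat{\boldsymbol\epsilon}-\mathbf M\boldsymbol\epsilon\|\lesssim\sqrt J$ and*
$$\sup_x\big|\kappa^{-1}\{\widehat\Upsilon^{(v)}(x)-\Upsilon^{(v)}(x)\}-\boldsymbol\theta_x'\mathbf V'\boldsymbol\epsilon\big|=o_{\mathbb P}\big(1/\sqrt{\log J}\big).$$

*Proof.* Let $\mathbf P$ project onto the columns of $\mathbf M\mathbf B$, and let $\mathbf P_w$ project onto those of $(\mathbf M-\mathbf P)\mathbf W$. Put $\mathbf U=\mathbf W-\mathbb E[\mathbf W\mid\mathbf X]$, and let $\mathbf P_1$ project onto the columns of $\mathbf M[\mathbf B,\mathbb E[\mathbf W\mid\mathbf X]]$. Then
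$$\mathbf W'(\mathbf M-\mathbf P)\mathbf W\succeq\mathbf W'(\mathbf M-\mathbf P_1)\mathbf W=\mathbf U'\mathbf M\mathbf U-\mathbf U'\mathbf P_1\mathbf U .$$
By Assumption 1(c), $\mathbf U'\mathbf M\mathbf U$ has mean $\succeq cN\mathbf I$ and entries with variance $O(N)$. The projection $\mathbf P_1$ depends only on $\mathbf X$ and has rank $O(J)$, so $\mathbf U'\mathbf P_1\mathbf U=O_{\mathbb P}(J)$. Hence the smallest eigenvalue of $\mathbf W'(\mathbf M-\mathbf P)\mathbf W$ is $\gtrsim N$.

Least squares algebra gives
$$(\mathbf M-\mathbf P)\mathbf W(\widehat{\boldsymbol\gamma}-\boldsymbol\gamma)=\mathbf P_w(\mathbf r+\boldsymbol\epsilon),\qquad\widehat{\boldsymbol\epsilon}=(\mathbf M-\mathbf P-\mathbf P_w)(\mathbf r+\boldsymbol\epsilon).$$
By Assumption 1(b), $\|\mathbf P_w\boldsymbol\epsilon\|\lesssim1$ and $\|\mathbf P\boldsymbol\epsilon\|\lesssim\sqrt J$. By Lemma SA-4 and (5.1), $\|\mathbf M\mathbf r\|\lesssim\sqrt NJ^{-p-1}\lesssim\sqrt J$. This proves the first claim, together with $\|\widehat{\boldsymbol\gamma}-\boldsymbol\gamma\|\lesssim N^{-1/2}+J^{-p-1}$.

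Since $\widehat\Upsilon^{(v)}(x)=\kappa\,\mathbf u_x'(\mathbf y-\mathbf W\widehat{\boldsymbol\gamma})$, the quantity in the second claim equals
$$\boldsymbol\theta_x'\mathbf L'\boldsymbol\epsilon+\mathbf u_x'\mathbf r-\kappa^{-1}r^{(v)}(x)-\mathbf u_x'\mathbf W(\widehat{\boldsymbol\gamma}-\boldsymbol\gamma).$$
Note that $\mathbf u_x'\mathbf 1=\mathbb 1(v=0)\sqrt{N/J}\le\eta\sqrt N$. By Lemma SA-4 and (S3), the last three terms are
$$\lesssim\eta+\eta\sqrt NJ^{-p-1}=\eta+\sqrt{NJ^{-2p-3}}+J^{-p}.$$
For the first term, $\mathbb E(\boldsymbol\ell_t'\boldsymbol\epsilon)^4\lesssim N^2$, so Hölder's inequality and (SA.6) give
$$|\boldsymbol\theta_x'\mathbf L'\boldsymbol\epsilon|=\Big|\int h_x(t)f(t)\,\boldsymbol\ell_t'\boldsymbol\epsilon\,dt\Big|\lesssim\sqrt N\|h_x\|_{4/3}\le\sqrt N\|h_x\|_1^{1/2}\|h_x\|_2^{1/2}\lesssim\sqrt\eta .$$
All these bounds are $o(1/\sqrt{\log J})$, by (5.1) and $p\ge1$. ∎

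## SA-6 Variance Estimation

**Lemma SA-6.** *Let $h=\sqrt{J/N}\,\boldsymbol\beta'\mathbf b$ and $g=\sqrt{J/N}\,\boldsymbol\beta_*'\mathbf b$. Uniformly over $\|\boldsymbol\beta\|,\|\boldsymbol\beta_*\|\le1$,*
$$\Big|\sum_ih_ig_i\widehat\epsilon_i^{\,2}-\boldsymbol\beta'\mathbf V'\boldsymbol\Sigma\mathbf V\boldsymbol\beta_*\Big|\lesssim\eta+\sqrt N(\|h\|_1+\|g\|_1).$$
*In particular, $\sum_ih_i^2\widehat\epsilon_i^{\,2}\lesssim\|\boldsymbol\beta\|^2$ uniformly in $\boldsymbol\beta$.*

*Proof.* We have $\sqrt N\|h\|_1\lesssim1$ by (S1), and $\|\mathbf V\|\le\|\mathbf Q\|^{1/2}+\|\mathbf L\|_F\lesssim1$. We start from $\boldsymbol\beta'\mathbf V'\boldsymbol\Sigma\mathbf V\boldsymbol\beta_*=\tilde{\mathbf h}'\mathbf R\tilde{\mathbf g}$ and make four replacements. The bilinear form stays uniformly $O_{\mathbb P}(1)$ after each one, which justifies the uses of the Cauchy–Schwarz inequality.

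(i) By Lemma SA-2(c), dropping the off-diagonal entries of $\mathbf R$ costs $O_{\mathbb P}(J/\sqrt N)$. This leaves $\sum_iR_{ii}\tilde h_i\tilde g_i$.

(ii) We have $|h_i-\tilde h_i|\lesssim\|h\|_1$ and $\operatorname{tr}\mathbf R\lesssim N$. By Cauchy–Schwarz, removing the tildes costs $O_{\mathbb P}(\sqrt N(\|h\|_1+\|g\|_1))$.

(iii) We have $R_{ii}=\mathbb E[(\mathbf M\boldsymbol\epsilon)_i^2\mid\mathbf X]$. For a diagonal matrix $\boldsymbol\Delta$ depending only on $\mathbf X$, the fourth moment bound gives
$$\mathbb V[\boldsymbol\epsilon'\mathbf M\boldsymbol\Delta\mathbf M\boldsymbol\epsilon\mid\mathbf X]\lesssim\|\mathbf M\boldsymbol\Delta\mathbf M\|_F^2\le\sum_iM_{ii}\Delta_{ii}^2 .$$
Take $\Delta_{ii}=b_k(x_i)b_l(x_i)$ and sum over $(k,l)$, using $\|\mathbf b(x_i)\|\le1$. This yields
$$\Big\|\sum_i\mathbf b(x_i)\mathbf b(x_i)'\{(\mathbf M\boldsymbol\epsilon)_i^2-R_{ii}\}\Big\|_F\lesssim\sqrt N .$$
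Replacing $R_{ii}$ by $(\mathbf M\boldsymbol\epsilon)_i^2$ therefore costs $O_{\mathbb P}(J/\sqrt N)$.

(iv) By Lemma SA-5, $\|h\|_\infty\|\widehat{\boldsymbol\epsilon}-\mathbf M\boldsymbol\epsilon\|\lesssim J/\sqrt N$, and likewise for $g$. By Cauchy–Schwarz, replacing $\mathbf M\boldsymbol\epsilon$ by $\widehat{\boldsymbol\epsilon}$ costs $O_{\mathbb P}(J/\sqrt N)$. ∎

Put $\mathbf e_x=\kappa^{-1}(k_x(x_i)\widehat\epsilon_i)_{i\le n}$, so that $\widehat\Omega(x)=\kappa^2\|\mathbf e_x\|^2$ and $\widehat Z_p(x)=\boldsymbol\xi'\mathbf e_x/\|\mathbf e_x\|$. The function $\kappa^{-1}k_x-h_x$ is a constant of size $O_{\mathbb P}(\eta/\sqrt N)$, and $\|\widehat{\boldsymbol\epsilon}\|\lesssim\sqrt N$. Lemma SA-6 and (SA.6) now give
$$\sup_{x,x'}\big|\mathbf e_x'\mathbf e_{x'}-\boldsymbol\theta_x'\mathbf V'\boldsymbol\Sigma\mathbf V\boldsymbol\theta_{x'}\big|\lesssim\eta. \tag{SA.7}$$

## SA-7 Proofs of Lemma 2 and Theorem 1

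We use three results of Chernozhukov, Chetverikov, and Kato (2016). Let $\mathbf U_i\in\mathbb R^m$, $m\ge2$, be independent centered vectors, and let $\mathbf U_i^*$ be independent centered Gaussian vectors with the same covariances. Let $Y$ and $Y^*$ be the largest coordinates of the two sums. For a Borel set $A$ and $\lambda>0$, write $A^\lambda$ for the $\lambda$-neighborhood of $A$. The constant $C_1$ is universal.

(G1) Their Theorem 3.1, with its truncated third moments bounded by fourth moments, gives
$$\mathbb P[Y\in A]\le\mathbb P[Y^*\in A^{C_1\lambda}]+\frac{C_1\log^2m}{\lambda^3}\Big\{\max_j\sum_i\mathbb E|U_{ij}|^3+\frac{\log m}{\lambda}\sum_i\mathbb E\big(\|\mathbf U_i\|_\infty^4+\|\mathbf U_i^*\|_\infty^4\big)\Big\}.$$

(G2) Let $Y^{**}$ be the maximum of a centered Gaussian vector whose covariances differ by at most $\Delta$ from those of $\sum_i\mathbf U_i^*$. Their Theorem 3.2 gives $\mathbb P[Y^{**}\in A]\le\mathbb P[Y^*\in A^\lambda]+C_1\lambda^{-1}\sqrt{\Delta\log m}$.

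(G3) If the coordinates of $\sum_i\mathbf U_i^*$ have unit variance, their Lemma 2.2 gives $\sup_u\mathbb P[|Y^*-u|\le\lambda]\le C_1\lambda\sqrt{\log m}$.

Let $\omega_x=\|\boldsymbol\Sigma^{1/2}\mathbf V\boldsymbol\theta_x\|\asymp1$, and define
$$S(x)=\boldsymbol\theta_x'\mathbf V'\boldsymbol\epsilon/\omega_x,\qquad S^*(x)=\boldsymbol\theta_x'\mathbf V'\boldsymbol\Sigma^{1/2}\boldsymbol\xi/\omega_x .$$

*Discretization.* Let $\mathcal G$ contain $J^2$ equally spaced points in each bin. By (S2), $x\mapsto\boldsymbol\theta_x$ is $O_{\mathbb P}(J)$-Lipschitz within bins, so each $\boldsymbol\theta_x$ is within $O_{\mathbb P}(J^{-2})$ of a value on the grid.

Both $S$ and $\widehat Z_p$ have the form $\boldsymbol\theta_x'\mathbf G/\operatorname{sd}(\boldsymbol\theta_x'\mathbf G)$, where moments are conditional on $\mathbf X$ and on $\mathbf D$, respectively. In each case $\mathbb E\|\mathbf G\|^2\lesssim J$ and the standard deviation is $\asymp1$. Moving to the grid changes the numerator and the denominator by $O_{\mathbb P}(J^{-3/2})$, and the numerator is $O_{\mathbb P}(\sqrt J)$. Each supremum therefore changes by $O_{\mathbb P}(1/J)$.

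Let $H$ be the distribution function of $\max_{\mathcal G}|S^*|$ given $\mathbf X$.

*The statistic.* Let $\mathbf V_i'$ be the rows of $\mathbf V$. Lemma SA-2(d) gives
$$\sum_i\|\mathbf V_i\|^4\lesssim J^2/N,\qquad\max_i\|\mathbf V_i\|\lesssim(J^4/N^3)^{1/8}\lesssim N^{-1/8}.$$
Apply (G1) given $\mathbf X$, with $\mathbf U_i=(\pm\mathbf V_i'\boldsymbol\theta_x\epsilon_i/\omega_x)_{x\in\mathcal G}$, $m=2J^3$ and $\lambda=\varepsilon/\sqrt{\log J}$ for fixed $\varepsilon>0$. The error term is
$$\lesssim N^{-1/8}\log^{7/2}J+J^2\log^5(J)/N\to0 .$$
Take $A$ to be a half-line in either direction, use (G3), and let $\varepsilon\to0$. The conditional distribution function of $\max_{\mathcal G}|S|$ is then uniformly within $o_{\mathbb P}(1)$ of $H$.

In particular, $\sup_x|S(x)|\lesssim\sqrt{\log J}$. Lemma SA-5 and (SA.7) now give $\sup_x|\widehat T_p(x)-S(x)|=o_{\mathbb P}(1/\sqrt{\log J})$. By (G3),
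$$\sup_u\Big|\mathbb P\big[\sup_x|\widehat T_p(x)|\le u\,\big|\,\mathbf X\big]-H(u)\Big|\to_{\mathbb P}0. \tag{SA.8}$$

*The simulated process.* By (SA.7), (G2) applies given $\mathbf D$ with $\Delta\lesssim\eta$. With the same $\lambda$, its error is $O_{\mathbb P}(\sqrt\eta\log J)=o_{\mathbb P}(1)$. Thus $H$ also approximates the conditional distribution function of $\sup_x|\widehat Z_p(x)|$. This proves the first claim of Lemma 2.

*Coverage and width.* The function $H$ is continuous and depends only on $\mathbf X$. For any small $\varepsilon>0$, the critical value $\mathfrak c$ lies between the $1-\alpha-\varepsilon$ and $1-\alpha+\varepsilon$ quantiles of $H$ with probability tending to one. By (SA.8), the coverage tends to $1-\alpha$. The width bound follows from $\mathfrak c\lesssim\sqrt{\log J}$ and $\widehat\Omega(x)\lesssim\kappa^2$. This proves Lemma 2.

For Theorem 1, apply Lemma 2 with degree $p+q\ge1$. Condition (5.1) holds because $J\lesssim N^{1/3}$ and $NJ^{-2(p+q)-3}\asymp J^{-2q}$. ∎

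## SA-8 Proof of Theorem 2

Let $\pi=\|\bar f-f_M\|_\infty$. In general, $\pi\le C\sum_i|1/n-M_{ii}/N|\le2C(1-N/n)$, and under independence $\pi=0$. In both parts, therefore, $\eta_1=\eta+\pi$ satisfies $\eta_1\log J\to0$.

Put $\mathbf Q^\circ=(J/n)\mathbf B'\mathbf B$. Lemma SA-1 with $m=1$ gives $\|\mathbf Q^\circ-J\int\mathbf b\mathbf b'\bar f\|_F\lesssim J/\sqrt n$, so $\|\mathbf Q^\circ-\mathbf Q_0\|\lesssim\eta_1$. The weight function of the original band is
$$\frac Nn\,\kappa\sqrt{J/N}\;\boldsymbol\theta_x^{\circ\prime}\mathbf b,\qquad\boldsymbol\theta_x^\circ=J^{-v}(\mathbf Q^\circ)^{-1}\mathbf b^{(v)}(x).$$
By (SA.5), $\|\boldsymbol\theta_x^\circ-\boldsymbol\theta_x\|\lesssim\eta_1$. By Lemma SA-6, the vector $\mathbf e_x^\circ=(\sqrt{J/N}\,\boldsymbol\theta_x^{\circ\prime}\mathbf b(x_i)\widehat\epsilon_i)_{i\le n}$ satisfies $\|\mathbf e_x^\circ-\mathbf e_x\|\lesssim\eta_1$.

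With the same $\boldsymbol\xi$, the two simulated processes thus differ on $\mathcal G$ by $O_{\mathbb P}(\eta_1\sqrt{\log J})$. The discretization argument applies to both. By (G3), the original critical value satisfies $H(\mathfrak c^\circ)\to_{\mathbb P}1-\alpha$. The original standard error is $(N/n)(1+O_{\mathbb P}(\eta_1))\widehat\Omega(x)^{1/2}$, so the original band covers exactly when
$$\sup_x|\widehat T_p(x)|\,(1+O_{\mathbb P}(\eta_1))\le(N/n)\,\mathfrak c^\circ. \tag{SA.9}$$

(a) The factors $1+O_{\mathbb P}(\eta_1)$ and $N/n$ move the two sides of (SA.9) by $o_{\mathbb P}(1/\sqrt{\log J})$. The claim follows from (SA.8) and (G3).

(b) Let $\bar Y$ be the mean of $H$. Choose $\asymp J$ grid points whose vectors $\mathbf b^{(v)}(x)$ have disjoint supports. The matrix $\boldsymbol\Sigma^{1/2}(\mathbf V+\mathbf L)\mathbf Q^{-1}$ has singular values $\asymp1$, so it maps these orthogonal vectors to vectors whose pairwise angles are bounded away from zero. The image of $J^{-v}\mathbf b^{(v)}(x)$ is within $O_{\mathbb P}(\eta)$ of $\boldsymbol\Sigma^{1/2}\mathbf V\boldsymbol\theta_x$. Sudakov's inequality therefore gives $\bar Y\gtrsim\sqrt{\log J}$.

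By Gaussian concentration and (SA.8), both $\sup_x|\widehat T_p(x)|$ and $\mathfrak c^\circ$ equal $\bar Y+O_{\mathbb P}(1)$. The left side of (SA.9) then exceeds the right side by $(1-N/n)\bar Y+O_{\mathbb P}(1)$, which tends to infinity. ∎

## SA-9 Proof of Theorem 3

We use Le Cam's two-point method, with unconditional expectations. Take a smooth function $\phi$ supported in $[-1,1]$ with $\phi^{(v)}(0)\ne0$. Set
$$\varrho=\tfrac14(\mathbb EN)^{-1/(2m+1)},\qquad h(x)=c_1\varrho^m\phi\big((x-\tfrac12)/\varrho\big).$$
For small $c_1$, we have $\|h^{(m)}\|_\infty\le1$.

Let $P_0$ and $P_1$ be the laws of the data under $\mu=0$ and $\mu=h$, with $\boldsymbol\delta$ drawn independently from $\mathcal N(\mathbf 0,\tau\mathbf I)$. Their Kullback–Leibler divergence is $\frac12\mathbb E[\mathbf h'(\mathbf I+\tau\mathbf Z\mathbf Z')^{-1}\mathbf h]$. As $\tau\to\infty$, it tends to $\frac12\mathbb E[\mathbf h'\boldsymbol\Pi\mathbf h]$, with $\boldsymbol\Pi$ as in Lemma 1. Since $\operatorname{tr}\boldsymbol\Pi\le N$, that lemma gives
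$$\mathbb E[\mathbf h'\boldsymbol\Pi\mathbf h]\le C\|h\|_2^2\,\mathbb EN\le Cc_1^2\|\phi\|_{L_2(\mathbb R)}^2 .$$
By Pinsker's inequality, small $c_1$ and large $\tau$ make the total variation distance at most $1/4$.

Under $P_0$, with probability at least $3/4$, the band contains the $v$-th derivative of a constant function. Under $P_1$, with probability at least $3/4$, it contains the $v$-th derivative of $h$ plus a constant. Both events therefore occur with $P_0$-probability at least $1/4$. When they do, the widths at $0$ and $1/2$ sum to at least $|h^{(v)}(1/2)|=c_1|\phi^{(v)}(0)|\varrho^{m-v}$. Since $P_0$ is a mixture over $\boldsymbol\delta$, this has probability at least $1/4$ for some fixed $\boldsymbol\delta$. ∎
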